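# Asymptotic Optimality of Projected Inventory Level Policies for Lost Sales Systems with Finite-Variance Demand: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the periodic review lost sales inventory system with leadtime $L$ and unit penalty cost $p$ under the average cost criterion. The holding cost and the distribution of the i.i.d. demand are fixed, and demand has a finite, positive variance. We prove that, as $p+L\to\infty$, the best projected inventory level policy is asymptotically optimal if and only if $|\log(p/(L+1))|\to\infty$. When $p$ and $L$ grow proportionally, its optimality gap has exact order $\sqrt L$, which is also the order of its cost-rate. This answers a question of Moradi, Arts and Drent in the negative. Sufficiency rests on bounds that hold for all parameter values and require no tail condition beyond finite variance. Necessity follows from an explicit rule that postpones some of the policy's orders.

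**Key words:** Lost Sales, Asymptotic Optimality, Projected Inventory Level, Inventory

## 1. Introduction

When unmet demand is lost and replenishment takes time, the optimal order depends on every outstanding order separately. Dynamic programming is therefore impractical unless the leadtime is short. Much of the literature instead identifies simple policies that become optimal when a parameter is large; Goldberg et al. (2021) survey this approach.

Two regimes are classical. For a fixed leadtime $L$ and a growing penalty cost $p$, base-stock policies are asymptotically optimal under conditions on the demand tail (Huh et al. 2009). For fixed $p$ and growing $L$, constant order policies are asymptotically optimal (Goldberg et al. 2016, Xin and Goldberg 2016). Proportional growth of $p$ and $L$ has been studied for continuous review with Poisson demand, where Xin (2022) and Tong and Xu (2026) obtain constant-factor guarantees for the better of these two policies.

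The projected inventory level (PIL) policy of van Jaarsveld and Arts (2024) chooses each order so that the expected stock on its arrival equals a target. Those authors prove asymptotic optimality for large $p$ under a tail condition, and for large $L$ when demand is exponential. Moradi et al. (2025) treat general demand. Their main theorem bounds the limiting optimality gap, as $L\to\infty$, by a constant that does not depend on $p$. It gives asymptotic optimality when first $L$ and then $p$ tends to infinity. The first version of their paper assumes a finite second moment, and the revised version a finite third moment. Tong and Xu (2026) report that a preprint of Yuan et al. (2026) gives an exponential guarantee for PIL policies at large leadtimes. We know that preprint only through this report, and we claim no novelty for the limit $L\to\infty$ with $p$ fixed.

Moradi et al. (2025) ask whether the PIL policy remains asymptotically optimal when $p$ and $L$ grow at the same rate. We settle this question and every other joint limit. For a fixed holding cost and a fixed demand distribution with finite, positive variance, we show the following as $p+L\to\infty$.

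1. The best PIL policy is asymptotically optimal whenever $p/(L+1)\to0$ or $p/(L+1)\to\infty$, however slowly. For fixed $L$, this holds without any further condition on the demand tail.
2. It is not asymptotically optimal when $p/(L+1)$ stays bounded away from zero and infinity. Its optimality gap then grows as $\sqrt L$.

For long leadtimes we use a second moment argument in the style of Kingman (1962) and a pathwise comparison with constant orders. For large penalty costs we derive a lower bound on the optimal cost-rate that charges lost sales to the first large demand in a leadtime. We pair it with an upper bound for the PIL policy that charges them to the last one. The two charges agree because demands are exchangeable. For proportional growth we exhibit a demand pattern after which the PIL policy builds safety stock too early.

Section 2 gives the model and the main result. Section 3 proves it, starting with the inventory dynamics (Section 3.1) and then treating the three regimes (Sections 3.2–3.4). Section 4 concludes. Theorems are proved in the text and lemmas in the Appendix.

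## 2. Model and main result

### 2.1. Model

The demands $\{D_t\}_{t\in\mathbb N_0}$ are non-negative and i.i.d., with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. The leadtime is $L\in\mathbb N_0$, and we write $n:=L+1$. In period $t$ the order $q_{t+L}\ge0$ is placed, the order $q_t$ arrives, and then demand occurs. Let $J_t$ be the inventory level before $q_t$ arrives and $\ell_t$ the lost sales, so that
$$
J_{t+1}=(J_t+q_t-D_t)^+,\qquad \ell_t=(D_t-J_t-q_t)^+ .
$$
The system starts empty: $J_0=q_0=\dots=q_{L-1}=0$. For any sequence we write $D_{[j,k]}:=\sum_{t=j}^kD_t$, and empty sums are zero.

Let $\mathcal F_t:=\sigma(D_0,\dots,D_{t-1})$, and let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $\mathcal F_t$. A policy $\pi$ is admissible if $q_{t+L}$ is $\mathcal F_t$-measurable for every $t$. With unit holding cost $h>0$ and unit penalty cost $p>0$, its cost-rate is
$$
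\mathcal C(\pi):=\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\mathbb E[hJ_{t+1}+p\ell_t].
$$
The infimum over admissible policies is $\mathcal C^*(p,L)$. Letting orders depend on the history does not lower this value, because a stationary policy is optimal (Huh et al. 2011).

The PIL policy $P_\xi$ with target $\xi\ge0$ orders
$$
q_{t+L}=\bigl(\xi-\mathbb E_t[J_{t+L}]\bigr)^+ .
$$
We write $\mathcal C^P(p,L):=\inf_{\xi\ge0}\mathcal C(P_\xi)$ for the cost-rate of the best PIL policy.

### 2.2. Main result

**Theorem 1.** *Fix $h>0$ and a demand distribution with $0<\sigma^2<\infty$.*

1. *Let $p_i>0$ and $L_i\in\mathbb N_0$ satisfy $p_i+L_i\to\infty$. Then*
$$
\lim_{i\to\infty}\frac{\mathcal C^P(p_i,L_i)}{\mathcal C^*(p_i,L_i)}=1
\qquad\text{if and only if}\qquad
\lim_{i\to\infty}\Bigl|\log\frac{p_i}{L_i+1}\Bigr|=\infty .
$$
2. *For every $\theta\ge1$ there are constants $0<c<C<\infty$ and $L_0$ such that, whenever $L\ge L_0$ and $L/\theta\le p\le\theta L$,*
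$$
c\sqrt L\;\le\;\mathcal C^P(p,L)-\mathcal C^*(p,L)\;\le\;\mathcal C^P(p,L)\;\le\;C\sqrt L .
$$

Part 1 replaces the iterated limit of Moradi et al. (2025) with a necessary and sufficient condition on the joint limit. Part 2 shows that no choice of target removes the gap under proportional growth. The proof also recovers their additive bound with the constant equal to zero; see the remark after Theorem 2.

## 3. Proof of Theorem 1

We work with the centered quantities
$$
X_t:=D_t-\mu,\qquad u_t:=q_t-\mu,\qquad W_t:=J_t+u_t .
$$
Thus $J_{t+1}=(W_t-X_t)^+$ and $\ell_t=(X_t-W_t)^+$. Under any policy, induction on $T\ge t$ gives the balance equation and Lindley's formula:
$$
J_{T+1}=J_t+u_{[t,T]}-X_{[t,T]}+\ell_{[t,T]}, \tag{1}
$$
$$
W_T=\max_{t\le k\le T}\bigl\{J_t\mathbf 1\{k=t\}+u_{[k,T]}-X_{[k,T-1]}\bigr\}. \tag{2}
$$
Let $S_k:=X_{[1,k]}$. By Doob's inequality,
$$
\mathbb E\max_{0\le j\le k}S_j^2\le4\sigma^2k,\qquad \mathbb E\max_{0\le j\le k}|S_j|\le2\sigma\sqrt k. \tag{3}
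$$
Throughout, $Z$ denotes a standard Brownian motion.

### 3.1. Inventory dynamics

For the policy $P_\xi$, define the safety stock, the projected lost sales and the lost sales rate by
$$
z:=\xi-\mu,\qquad \Lambda_t:=\mathbb E_t[\ell_{[t,t+L-1]}],\qquad \lambda:=\limsup_{N\to\infty}\frac1N\mathbb E[\ell_{[0,N-1]}].
$$
The first lemma collects basic properties. Part (a) is Lemma 1 of van Jaarsveld and Arts (2024), and the other parts follow directly from it.

**Lemma 1.** *Under $P_\xi$, the following hold for all $t\ge0$.*

*(a) $\mathbb E_t[W_{t+L}]=z$.*

*(b) $J_t+u_{[t,t+L]}=z-\Lambda_t\le z$. In particular, inventory levels and orders are bounded uniformly in $t$.*

*(c) $W_{t+L}=\max_{t\le k\le t+L}\{c_k-X_{[k,t+L-1]}\}$, where the coefficients $c_k:=J_t\mathbf 1\{k=t\}+u_{[k,t+L]}$ are $\mathcal F_t$-measurable and satisfy $z-2\sigma\sqrt L\le\max_kc_k\le z$.*

*(d) $\mathbb E[J_{t+n}]=z+\mathbb E[\ell_{t+L}]$. Hence $z+\lambda\ge0$ and $\mathcal C(P_\xi)=hz+(h+p)\lambda$.*

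The next lemma shows that the bound of Kingman (1962) for the single server queue, which applies to constant orders, also holds for PIL policies.

**Lemma 2.** *If $z>0$, then $\lambda\le\sigma^2/(2z)$. Consequently, for all $p$ and $L$,*
$$
\mathcal C^P(p,L)\le\sigma\sqrt{2h(h+p)} .
$$

### 3.2. Leadtime large relative to the penalty cost

For $\delta\in[0,\mu]$ let
$$
\Gamma_k(\delta):=\mathbb E\max_{0\le j\le k}(-S_j-j\delta),\qquad \Gamma_\infty(\delta):=\lim_{k\to\infty}\Gamma_k(\delta).
$$
For finite $k$, the function $\Gamma_k$ is continuous and non-increasing. The limit $\Gamma_\infty(\delta)$ is the steady state mean inventory under the constant order $\mu-\delta$. It is finite for $\delta>0$ (Kingman 1962), and $\Gamma_\infty(0)=\infty$ by the central limit theorem.

The following lower bound is essentially that of Xin and Goldberg (2016). We prove it in the form that we need.

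**Lemma 3.** *Consider a policy with finite cost-rate, and let $\delta_N:=\mathbb E[\ell_{[0,N-1]}]/N$. Then $\frac1N\sum_{t<N}\mathbb E[J_{t+n}]\ge\Gamma_n(\delta_N)$ for all $N\geq 1$. Consequently,*
$$
\mathcal C^*(p,L)\ge\min_{0\le\delta\le\mu}\{h\Gamma_n(\delta)+p\delta\}>0. \tag{4}
$$

**Lemma 4.** *Let $\delta\in(0,\mu]$ and $\xi=\mu-\delta+\Gamma_\infty(\delta)$. Then*
$$
\mathcal C(P_\xi)\le h\Gamma_\infty(\delta)+p\delta+(h+p)\bigl(\Gamma_\infty(\delta)-\Gamma_L(\delta)\bigr).
$$

**Theorem 2.** *If $L_i\to\infty$ and $p_i/L_i\to0$, then $\mathcal C^P(p_i,L_i)/\mathcal C^*(p_i,L_i)\to1$.*

*Proof.* Write $\mathcal C^P_i$ and $\mathcal C_i^*$ for the two cost-rates, and let $\delta_i$ attain the minimum in (4). It suffices to prove the claim along a further subsequence of any given subsequence. We may therefore assume that $p_i\to\bar p\in[0,\infty]$ and $\delta_i\to\bar\delta$.

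*Case $\bar p=\infty$.* By (4) and Lemma 2, $p_i\delta_i\le\sigma\sqrt{2h(h+p_i)}$. So we may assume that $\sqrt{p_i}\,\delta_i\to\beta\in[0,\infty)$. For fixed $A>0$ we eventually have $L_i\ge Ap_i$. Donsker's theorem and Fatou's lemma then give
$$
\liminf_i\frac{\Gamma_{L_i+1}(\delta_i)}{\sqrt{p_i}}\ge\mathbb E\max_{0\le s\le A}\bigl(\sigma Z(s)-\beta s\bigr).
$$
As $A\to\infty$ the right side tends to $\sigma^2/(2\beta)$, read as $\infty$ if $\beta=0$. Hence
$$
\liminf_i\frac{\mathcal C^*_i}{\sqrt{p_i}}\ge \frac{h\sigma^2}{2\beta}+\beta\ge\sigma\sqrt{2h},
$$
which matches the upper bound of Lemma 2.

*Case $0<\bar p<\infty$.* By (4), $\liminf_i\mathcal C_i^*\ge h\Gamma_k(\bar\delta)+\bar p\bar\delta$ for every finite $k$, and so also for $k=\infty$. The sequence $\mathcal C_i^*$ is bounded, which forces $\bar\delta>0$. Lemma 4 with $\delta=\bar\delta$ gives the matching bound $\limsup_i\mathcal C^P_i\le h\Gamma_\infty(\bar\delta)+\bar p\bar\delta$. This common value is positive.

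*Case $\bar p=0$.* Let $\underline d<\mu$ be the essential infimum of demand. Then $\Gamma_\infty(\mu-\underline d)=0$, so Lemma 4 gives $\mathcal C_i^P\le p_i(\mu-\underline d)\to0$. By (4), $\Gamma_1(\bar\delta)=\mathbb E(\mu-\bar\delta-D_0)^+=0$, and hence $\bar\delta\ge\mu-\underline d$. The claim follows from $\mathcal C^*_i\ge p_i\delta_i$. ∎

**Remark.** Fix $p$ and apply the second case along leadtimes that attain $\liminf_L\mathcal C^*(p,L)$. Lemma 4 then supplies a target $\xi$, independent of $L$, with $\mathcal C(P_\xi)-\mathcal C^*(p,L)\to0$ as $L\to\infty$. The limiting gap in Theorem 1 of Moradi et al. (2025) is therefore zero.

### 3.3. Penalty cost large relative to the leadtime

Fix $K\ge3$, and put $a:=K\sigma\sqrt n$ and $\varepsilon:=K^{-2}=n\sigma^2/a^2$. For $y\ge0$ define
$$
\psi_1(y):=\mathbb E\bigl[(S_n-y)^+\mathbf 1\{X_1>a\}\bigr],\qquad \psi_2(y):=\frac1n\mathbb E(S_n-y)^+ .
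$$
Part (a) of the next lemma is a version of the newsvendor bound of Janakiraman et al. (2007). Part (b) adds a term for stockouts that follow a single large demand, which lets us handle arbitrary tails.

**Lemma 5.** *For all $p$ and $L$:*

*(a) $\mathcal C^*\ge\inf_{y\ge0}\{hy+p\psi_2(y)\}$.*

*(b) $(1+\gamma)\,\mathcal C^*\ge(1-\varepsilon)\inf_{y\ge0}\{hy+p\psi_1(y)+\gamma p\psi_2(y)\}$ for every $\gamma\ge0$.*

The same two functions bound the lost sales of a PIL policy with slightly more safety stock.

**Lemma 6.** *If $y\ge0$ and $z=y+5a$, then $(1-2\varepsilon)\lambda\le\psi_1(y)+\tfrac52\varepsilon\psi_2(y)$.*

**Theorem 3.** *For all $p>0$, $L\in\mathbb N_0$ and $K\ge3$,*
$$
\mathcal C^P(p,L)\le\Bigl(1+\frac8{K^2}\Bigr)\mathcal C^*(p,L)+6Kh\sigma\sqrt{L+1}. \tag{5}
$$
*Moreover, $\mathcal C^P(p_i,L_i)/\mathcal C^*(p_i,L_i)\to1$ whenever $p_i/(L_i+1)\to\infty$.*

*Proof.* Take $z=y+5a$ with $y\ge0$. Lemma 2 gives $\lambda\le\sigma^2/(10a)\le a$. By Lemmas 1(d) and 6,
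$$
\mathcal C^P\le6ha+hy+p\lambda\le6ha+\frac{hy+p\psi_1(y)+\frac52\varepsilon p\psi_2(y)}{1-2\varepsilon}.
$$
Minimize over $y$ and apply Lemma 5(b) with $\gamma=\frac52\varepsilon$. This yields (5), because $1+\frac52\varepsilon\le(1+8\varepsilon)(1-\varepsilon)(1-2\varepsilon)$ for $\varepsilon\le1/9$.

Now let $p_i/n_i\to\infty$, where $n_i=L_i+1$. Passing to subsequences, we may assume that $n_i$ is constant or tends to infinity. Since $\psi_2$ is non-increasing, Lemma 5(a) gives
$$
\mathcal C^*\ge\min\{hy,\;p\psi_2(y)\}\qquad\text{for every }y\ge0. \tag{6}
$$

Suppose first that $n_i\to\infty$ or that demand is unbounded. Then $\liminf_i\mathbb E(S_{n_i}/\sqrt{n_i}-A)^+>0$ for every $A>0$. This follows from the central limit theorem if $n_i\to\infty$, and from unboundedness if $n_i$ is constant. Taking $y=A\sqrt{n_i}$ in (6) shows that $\mathcal C^*(p_i,L_i)/\sqrt{n_i}\to\infty$. By (5), the limit superior of the cost ratio is at most $1+8/K^2$, and $K$ is arbitrary.

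It remains to treat constant $n$ and bounded demand. Let $\bar x>0$ be the essential supremum of $X_0$. Then $\psi_2(y)>0$ for $y<n\bar x$, so (6) gives $\liminf_i\mathcal C^*(p_i,L)\ge hn\bar x$. Consider the PIL policy with $z=n\bar x$. With the coefficients of Lemma 1(c), let $w:=\max_k\{c_k-(t+L-k)\bar x\}$. Almost surely,
$$
w\le W_{t+L}\le w+\sum_{s=t}^{t+L-1}(\bar x-X_s).
$$
Applying $\mathbb E_t$ gives $w\ge z-L\bar x=\bar x$. Thus no sales are lost from period $L$ onwards, and the cost-rate of this policy is $hn\bar x$. ∎

### 3.4. Proportional growth

The idea is as follows. After a short lull in demand, the PIL policy cuts its orders. If a surge follows at once, a stockout becomes likely when the reduced orders arrive. Such a stockout erases the effect of the demand before it, so the inventory level just afterwards is nearly predictable. The policy nevertheless restores its full safety stock immediately. Part of that stock could arrive later at almost no risk.

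To make this precise, fix $B\ge1$, put $b:=\sigma\sqrt L$, and consider a policy $P_\xi$ with
$$
b/B\le z\le Bb. \tag{7}
$$
Let $x:=z/4$ and $m:=\lfloor\kappa L\rfloor$, where $\kappa\in(0,1/(256B^2)]$ is chosen in Lemma 8. An *episode* starts in each period $t\in\mathcal T:=\{0,L,2L,\dots\}$. For episode $t$ we write $T:=t+L$. The event of a lull followed by a surge is
$$
A_t:=\Bigl\{\Lambda_t\le Bb,\quad X_{[t,t+m-1]}\le-(6B+1)b,\quad \min_{t\le k\le t+2m}X_{[k,t+2m-1]}\ge-\tfrac b2\Bigr\}\in\mathcal F_{t+2m}.
$$
Let $G_t$ be the event that $|X_{[k,k']}|\le b/(4B)$ for every interval $[k,k']$ contained in $[t+2m,t+4m)$ or in $[T,T+4m)$.

**Lemma 7.** *Assume (7) and $m\mu>Bb$. On $A_t\cap G_t$, the PIL system satisfies*

*(a) $J_{j+1}\ge x$ for $T+2m\le j<T+4m$;*

*(b) $q_{[T+2m,T+3m]}\ge x$.*

**Lemma 8.** *There are $\kappa\in(0,1/(256B^2)]$ and $\alpha,\beta\in(0,1)$, depending only on $B$, such that the following hold for all sufficiently large $L$ and all $z$ satisfying (7).*

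*(a) $\mathbb P(S_n\ge2Bb)\ge\beta$.*

*(b) $\mathbb P(G_t^c)\le\beta\kappa/20$ for all $t\in\mathcal T$.*

*(c) $\liminf_{N\to\infty}\frac1N\sum_{t\in\mathcal T,\,t<N}\mathbb P(A_t)\ge\alpha/(2L)$.*

**Theorem 4.** *For every $B\ge1$ there are $c_B>0$ and $L_1$ with the following property. If $L\ge L_1$ and (7) holds, then some admissible policy $\tilde\pi$ satisfies*
$$
\mathcal C(\tilde\pi)\le\mathcal C(P_\xi)-c_Bh\sigma\sqrt L\qquad\text{for every }p>0.
$$

*Proof.* Take $L_1$ so large that, for $L\ge L_1$, Lemma 8 applies, $m\mu>Bb$ and $m\ge\kappa n/2$. Symbols without a tilde refer to the PIL system on the same demand path.

*The policy.* For each episode $t$ let
$$
H_j:=\mathbf 1_{A_t}\min\{x,\;q_{[T+2m,j]}\},\qquad T+2m\le j<T+4m,
$$
and let $H_j:=0$ for all other $j\ge-1$. These windows are disjoint because $4m<L$. The policy $\tilde\pi$ orders
$$
\tilde q_j:=q_j-H_j+H_{j-1}.
$$
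Thus, after $A_t$ occurs, it withholds up to $x$ units and releases them when the window ends. We have $\tilde q_j\ge0$, and $\tilde q_j$ is $\mathcal F_{j-L}$-measurable for $j\ge L$. So $\tilde\pi$ is admissible.

*Pathwise comparison.* Lindley's formula gives $\tilde J_{j+1}=\max_{0\le k\le j+1}\{\tilde q_{[k,j]}-D_{[k,j]}\}$. By (1),
$$
\tilde q_{[k,j]}-D_{[k,j]}=J_{j+1}-J_k-\ell_{[k,j]}-H_j+H_{k-1}.
$$
Therefore
$$
\tilde J_{j+1}=J_{j+1}-H_j+e_j,\qquad e_j:=\max_{0\le k\le j+1}\{H_{k-1}-J_k-\ell_{[k,j]}\}\le x. \tag{8}
$$
Applying (1) to both systems gives $\tilde\ell_{[0,j]}=\ell_{[0,j]}+e_j\le\ell_{[0,j]}+x$. So $\tilde\pi$ incurs no additional penalty cost in the long run, and we only need to compare inventories.

*Periods with $e_j>0$.* If $e_j>0$, then some $k\le j+1$ satisfies $J_k+\ell_{[k,j]}<H_{k-1}\le x$. Hence $k-1$ lies in the window $[T+2m,T+4m)$ of an episode $t$ for which $A_t$ occurs. Since $J_k<x$, Lemma 7(a) shows that $G_t$ fails. Moreover, $j\ge T+2m$ and $\ell_{[T+4m,j]}<x$.

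Divide the periods from $T+4m$ onwards into consecutive blocks of length $n$. Let $\nu_t\ge1$ be the index of the first block in which the centered demands sum to at least $2Bb$. By (1) and Lemma 1(b), the PIL system loses at least $2Bb-z>x$ units in that block. It follows that $j<T+4m+n\nu_t$. So episode $t$ accounts for at most $2m+n\nu_t\le2n\nu_t$ periods with $e_j>0$, and only on the event $A_t\cap G_t^c$.

The events $A_t$ and $G_t$ and the variable $\nu_t$ depend on disjoint sets of demands, so they are independent. Also $\mathbb E[\nu_t]\le1/\beta$ by Lemma 8(a). By Lemma 8(b), the expected contribution of episode $t$ to $\sum_je_j^+$ is at most
$$
x\,\mathbb P(A_t)\,\frac{\beta\kappa}{20}\,\frac{2n}\beta\le\frac{xm}4\,\mathbb P(A_t).
$$

*The saving.* By Lemma 7(b), $H_j=x$ for $T+3m\le j<T+4m$ on $A_t\cap G_t$. Since $\mathbb P(G_t)\ge3/4$, the expected contribution of episode $t$ to $\sum_jH_j$ is at least $\frac34xm\,\mathbb P(A_t)$. At most two episodes with $t<N$ have a window that extends beyond period $N-1$. Summing (8) therefore gives
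$$
\sum_{j<N}\mathbb E[\tilde J_{j+1}-J_{j+1}]\le2xm-\frac{xm}2\sum_{t\in\mathcal T,\,t<N}\mathbb P(A_t).
$$
Divide by $N$ and use Lemma 8(c), $x\ge b/(4B)$ and $m\ge\kappa L/2$. We obtain
$$
\mathcal C(\tilde\pi)\le\mathcal C(P_\xi)-\frac{hxm\alpha}{4L}\le\mathcal C(P_\xi)-\frac{\alpha\kappa}{32B}\,hb. \qquad ∎
$$

*Proof of Theorem 1.* We begin with part 2. Let $L\ge1$ and $L/\theta\le p\le\theta L$. By Lemma 2, there is a constant $C$, depending only on $h$, $\sigma$ and $\theta$, such that $\mathcal C^P(p,L)<C\sqrt L$.

Consider any $\xi$ with $\mathcal C(P_\xi)\le C\sqrt L$. Lemma 1(d) gives $z\le C\sqrt L/h$ and $\lambda\le C\theta/\sqrt L$. Letting $N\to\infty$ in Lemma 3 and using Lemma 1(d) again, we find
$$
z+\lambda\ge\Gamma_n(\lambda)\ge\mathbb E(-S_n-n\lambda)^+\ge\mathbb E\bigl(-S_n-2C\theta\sqrt L\bigr)^+ .
$$
By the central limit theorem, the right side is at least a positive constant times $\sqrt L$ for large $L$. Hence there is a $B$, independent of $p$, $L$ and $\xi$, such that (7) holds for all large $L$. Theorem 4 gives $\mathcal C^*(p,L)\le\mathcal C(P_\xi)-c_Bh\sigma\sqrt L$. Taking the infimum over these $\xi$ proves part 2.

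For part 1, suppose that $|\log(p_i/(L_i+1))|\to\infty$. Every subsequence has a further subsequence along which $p_i/(L_i+1)$ tends to infinity or to zero. In the first case Theorem 3 applies. In the second case $p_i+L_i\to\infty$ forces $L_i\to\infty$, and Theorem 2 applies. So the cost ratio tends to one.

Otherwise, $p_i/(L_i+1)$ stays in a compact subset of $(0,\infty)$ along some subsequence, and $L_i\to\infty$ along it. By part 2, the cost ratio is eventually at least $1+c/C$ on that subsequence. ∎

## 4. Concluding remarks

For i.i.d. demand with finite, positive variance and a fixed holding cost, the ratio $p/(L+1)$ alone decides whether the best PIL policy is asymptotically optimal. Under proportional growth the policy fails because its target ignores how predictable the future inventory level is.

The constant $c_B$ in Theorem 4 comes from a rare demand pattern and is extremely small. Our negative result is therefore compatible with the good numerical performance reported by van Jaarsveld and Arts (2024). We have not determined the size of the relative gap under proportional growth, and we do not claim that the postponement policy $\tilde\pi$ is asymptotically optimal there.

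## Appendix

### A. Proof of Lemma 1

(a) It suffices to show that $\mathbb E_t[J_{t+L}]\le\xi$ for all $t$, because then $\mathbb E_t[J_{t+L}+q_{t+L}]=\xi$. This holds for $t=0$, since $J_L=0$. Suppose that it holds for $t$. Demands and orders are non-negative, so (2) gives
$$
J_{t+L+1}\le\max_{t\le k\le t+L}\bigl\{J_t\mathbf 1\{k=t\}+q_{[k,t+L]}-D_{[k+1,t+L]}\bigr\}.
$$
The right side is the expression that (2) gives for $J_{t+L}+q_{t+L}$, with every demand index raised by one. The variables $J_t,q_t,\dots,q_{t+L}$ are $\mathcal F_t$-measurable. Hence the $\mathbb E_{t+1}$-expectation of the right side equals $\mathbb E_t[J_{t+L}+q_{t+L}]=\xi$.

(b) By (1), $W_{t+L}=J_t+u_{[t,t+L]}-X_{[t,t+L-1]}+\ell_{[t,t+L-1]}$. Apply $\mathbb E_t$ and use (a). Boundedness follows from $J_t+q_{[t,t+L]}\le z+n\mu$.

(c) The representation is (2). For each $k$ we have $c_k=\mathbb E_t[c_k-X_{[k,t+L-1]}]\le z$. By (3), $z\le\max_kc_k+2\sigma\sqrt L$.

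(d) Take expectations in $J_{t+n}=W_{t+L}-X_{t+L}+\ell_{t+L}$ and average over $t$. ∎

### B. Proof of Lemma 2

Let $T\ge L$. By Lemma 1(a), $W_{T+1}-z=J_{T+1}-\mathbb E_{T+1-L}[J_{T+1}]$. Conditional expectation minimizes mean squared error, so Lemma 1(d) gives
$$
\operatorname{Var}[W_{T+1}]\le\mathbb E(J_{T+1}-z)^2=\mathbb E[J_{T+1}^2]-z^2-2z\,\mathbb E[\ell_T].
$$
Also $\mathbb E[J_{T+1}^2]\le\mathbb E(W_T-X_T)^2=\operatorname{Var}[W_T]+z^2+\sigma^2$. Thus
$$
2z\,\mathbb E[\ell_T]\le\sigma^2+\operatorname{Var}[W_T]-\operatorname{Var}[W_{T+1}].
$$
Averaging over $T$ gives $2z\lambda\le\sigma^2$. For the cost bound, take $z=\sigma\sqrt{(h+p)/(2h)}$ in Lemma 1(d). ∎

### C. Proof of Lemma 3

Orders are integrable because the cost-rate is finite and $q_t\le J_{t+1}+D_t$. The function
$$
f(v_0,\dots,v_L):=\mathbb E\max_{0\le j\le n}\{v_{[n-j,L]}-S_j\}
$$
is convex and non-decreasing. The variables $u_t,\dots,u_{t+L}$ are $\mathcal F_t$-measurable, so (1) gives $\mathbb E_t[J_{t+n}]\ge f(u_t,\dots,u_{t+L})$.

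For $0\le k\le L$, the empty initial pipeline and (1) give
$$
\sum_{t<N}\mathbb E[q_{t+k}]\ge\mathbb E[q_{[0,N-1]}]\ge N(\mu-\delta_N).
$$
By Jensen's inequality, $\frac1N\sum_{t<N}\mathbb E[J_{t+n}]\ge f(-\delta_N,\dots,-\delta_N)=\Gamma_n(\delta_N)$.

The expected cost of the first $N+L$ periods is therefore at least $N(h\Gamma_n(\delta_N)+p\delta_N)$, with $\delta_N\in[0,\mu]$. This proves the first inequality in (4). The minimum is positive because $\Gamma_n$ is continuous and $\Gamma_n(0)>0$. ∎

### D. Proof of Lemma 4

Write $\Gamma_k=\Gamma_k(\delta)$ and $r=\mu-\delta$, so that $z=\Gamma_\infty-\delta$. Let $W_T^C$ be the counterpart of $W_T$ in an auxiliary system that starts with no stock and receives $r$ in every period $T\ge0$. By (2), for $T\ge L$,
$$
\mathbb E[W^C_T]=\Gamma_T-\delta,\qquad \zeta_T:=\mathbb E_{T-L}[W_T^C]-(\Gamma_L-\delta)\ge0 .
$$
In particular, $\mathbb E[\zeta_T]\le\Gamma_\infty-\Gamma_L$.

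Let $\Delta_T:=q_{[0,T]}-(T+1)r$ for $T\ge-1$, and let $\underline\Delta_T:=\min_{-1\le k\le T}\Delta_k$. Comparing (2) with $t=0$ term by term for the two systems gives
$$
W_T\le W_T^C+\Delta_T-\underline\Delta_{T-1}.
$$
For $T\ge L$, the last two terms are $\mathcal F_{T-L}$-measurable. Applying $\mathbb E_{T-L}$ and using $z\ge\Gamma_L-\delta$ yields $\Delta_T\ge\underline\Delta_{T-1}-\zeta_T$. Since $\zeta_T\ge0$, we also have $\underline\Delta_T\ge\underline\Delta_{T-1}-\zeta_T$. Hence $\Delta_T\ge-Lr-\zeta_{[L,T]}$.

By (1), $\mathbb E[\ell_{[0,T]}]=\mathbb E[J_{T+1}]+(T+1)\delta-\mathbb E[\Delta_T]$, and $J_{T+1}$ is bounded. So $\lambda\le\delta+\Gamma_\infty-\Gamma_L$. Substituting this into Lemma 1(d) gives the result. ∎

### E. Proof of Lemma 5

Consider a policy with finite cost-rate. The variable $y_t:=(J_t+u_{[t,t+L]})^+$ is $\mathcal F_t$-measurable. By (1),
$$
\mathbb E_t[J_{t+n}]\ge y_t,\qquad \ell_{[t,t+L]}\ge(X_{[t,t+L]}-y_t)^+. \tag{9}
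$$
Every period belongs to at most $n$ of the intervals $[t,t+L]$. Therefore
$$
\mathbb E[\ell_{[0,N+L-1]}]\ge\sum_{t<N}\mathbb E[\psi_2(y_t)]. \tag{10}
$$
Together with the first inequality in (9), this proves (a).

For (b), let $Q_t\in\mathcal F_t$ be the event that $X_s\le a$ for all $s$ with $\max\{0,t-L\}\le s<t$. Chebyshev's inequality and a union bound give $\mathbb P(Q_t)\ge1-L\sigma^2/a^2\ge1-\varepsilon$. Any two periods $t$ at which $Q_t\cap\{X_t>a\}$ occurs are more than $L$ apart, so their intervals $[t,t+L]$ are disjoint. By (9),
$$
\mathbb E[\ell_{[0,N+L-1]}]\ge\sum_{t<N}\mathbb E\bigl[\mathbf 1_{Q_t}\mathbf 1\{X_t>a\}\,\ell_{[t,t+L]}\bigr]\ge\sum_{t<N}\mathbb E[\mathbf 1_{Q_t}\psi_1(y_t)]. \tag{11}
$$
By (9)–(11), the expected cost of the first $N+L$ periods, multiplied by $1+\gamma$, is at least
$$
\sum_{t<N}\mathbb E\Bigl[\mathbf 1_{Q_t}\bigl(hy_t+p\psi_1(y_t)+\gamma p\psi_2(y_t)\bigr)\Bigr].
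$$
Each summand is at least $1-\varepsilon$ times the infimum in (b). Divide by $N$ and let $N\to\infty$. ∎

### F. Proof of Lemma 6

**A tail bound.** We claim that for every non-negative, non-increasing function $f$ and every $t\ge0$,
$$
\mathbb E_t[f(W_{t+L})]\le\frac{\mathbb E[f(y+3a-S_L)]}{1-\varepsilon}. \tag{12}
$$
By Lemma 1(c), some $\mathcal F_t$-measurable index $k$ satisfies $c_k\ge z-a=y+4a$. So the left side of (12) is at most $\max_{0\le j\le L}\mathbb E[f(y+4a-S_j)]$. The event $\{S_L-S_j\ge-a\}$ is independent of $S_j$ and has probability at least $1-\varepsilon$. On this event, $f(y+4a-S_j)\le f(y+3a-S_L)$. This proves (12).

In particular,
$$
\mathbb P_t(W_{t+L}<2a)\le\omega:=\frac{\mathbb P(S_L>y+a)}{1-\varepsilon}\le\frac1{1-\varepsilon}\min\Bigl\{\varepsilon,\ \frac{n\psi_2(y)}a\Bigr\}. \tag{13}
$$
The last step uses the inequalities of Chebyshev and Markov, together with $\mathbb E(S_L-y)^+\le\mathbb E(S_n-y)^+$.

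**A test function.** Let $\phi(w):=\frac1a\int_0^a(v-w)^+dv$. This function is convex, equals $a/2-w$ for $w\le0$, and satisfies $0\le\phi(w)\le(a-w)^+$. Its derivative takes values in $[-1,0]$, is $(1/a)$-Lipschitz, and vanishes on $[a,\infty)$.

Put $g(w):=\mathbb E[\phi(w-X_0)]-\phi(w)$, and let $T=t+L$. We have $\phi(W_T-X_T)=\phi(J_{T+1})+\ell_T$. Convexity gives $\phi(W_{T+1})-\phi(J_{T+1})\le\phi'(W_{T+1})u_{T+1}$. Hence
$$
\mathbb E[\ell_T]\le\mathbb E[g(W_T)]+\mathbb E[\phi'(W_{T+1})u_{T+1}]+\mathbb E[\phi(W_T)]-\mathbb E[\phi(W_{T+1})]. \tag{14}
$$

**The demand term.** The Lipschitz bound on $\phi'$ gives $g\le\sigma^2/(2a)$. For $w\ge2a$ we have $g(w)\le\mathbb E(X_0+a-w)^+$, and the integrand vanishes unless $X_0>a$. So for all $w$,
$$
g(w)\le\frac{\sigma^2}{2a}\mathbf 1\{w<2a\}+\mathbb E\bigl[(X_0+a-w)^+\mathbf 1\{X_0>a\}\bigr].
$$
The right side is non-increasing in $w$. By (12) and the exchangeability of $X_1,\dots,X_n$,
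$$
\mathbb E[g(W_T)]\le\frac{\sigma^2\omega}{2a}+\frac{\mathbb E[(S_n-y-2a)^+\mathbf 1\{X_n>a\}]}{1-\varepsilon}\le\frac{\sigma^2\omega}{2a}+\frac{\psi_1(y)}{1-\varepsilon}. \tag{15}
$$

**The order term.** By Lemma 1(a), $u_{T+1}=z-\mathbb E_{t+1}[J_{T+1}]$ and $\mathbb E_t[J_{T+1}]=z+\mathbb E_t[\ell_T]$. Therefore
$$
u_{T+1}=\eta-\mathbb E_t[\ell_T],\qquad \eta:=\mathbb E_t[J_{T+1}]-\mathbb E_{t+1}[J_{T+1}].
$$
Write $W:=W_{T+1}$. Applying (13) at time $t+1$ gives
$$
\mathbb E\bigl[-\phi'(W)\,\mathbb E_t[\ell_T]\bigr]\le\omega\,\mathbb E[\ell_T]. \tag{16}
$$

To handle $\eta$ we resample one demand, as in the Efron–Stein inequality. Given $\mathcal F_t$, the orders up to $q_T$ are fixed. So $J_{T+1}$ is non-increasing and 1-Lipschitz in $D_t$, and $\eta$ is a non-decreasing, 1-Lipschitz function of $D_t$ alone. Because these two terms move in opposite directions, $W=J_{T+1}+\eta-\mathbb E_t[\ell_T]$ is also 1-Lipschitz in $D_t$.

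Let $W'$ and $\eta'$ be obtained by replacing $D_t$ with a copy $D'$ that is independent of all demands. Given $\mathcal F_t$, the variable $\eta'$ has mean zero and is independent of $W$. The same holds for $\eta$ and $W'$. By symmetry,
$$
\begin{aligned}
\mathbb E[\phi'(W)\eta]&=\tfrac12\,\mathbb E\bigl[(\phi'(W)-\phi'(W'))(\eta-\eta')\bigr]\\
&\le\frac1{2a}\,\mathbb E\bigl[(D_t-D')^2(\mathbf 1\{W<a\}+\mathbf 1\{W'<a\})\bigr]\\
&=\frac1a\,\mathbb E\bigl[(D_t-D')^2\,\mathbb P_{t+1}(W<a)\bigr]\le\frac{2\sigma^2\omega}a .
\end{aligned}\tag{17}
$$

**Conclusion.** Insert (15)–(17) into (14) and average over $T$. The last two terms of (14) telescope, which leaves
$$
(1-\omega)\lambda\le\frac{\psi_1(y)}{1-\varepsilon}+\frac{5\sigma^2\omega}{2a}\le\frac{\psi_1(y)+\frac52\varepsilon\psi_2(y)}{1-\varepsilon}.
$$
Finally, $(1-\varepsilon)(1-\omega)\ge1-2\varepsilon$ by (13). ∎

### G. Proof of Lemma 7

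For $t\le s<t+4m$, define the $\mathcal F_s$-measurable variables
$$
\rho_s:=\max_{t\le k\le s}\bigl(-X_{[k,s-1]}\bigr)\ge0,\qquad R_s:=\max_{T<k\le s+L+1}u_{[k,s+L]}\ge0 .
$$
Since $s<T$, Lemma 1(c) at time $s$ gives $R_s\le z$. We first prove that
$$
R_s\ge z/2\quad\text{on }A_t\cap\{\rho_s\le b\},\qquad t+2m\le s<t+4m. \tag{18}
$$
We work on this event, which belongs to $\mathcal F_s$.

By (1) and Lemma 1(b) at times $t+m$ and $t$,
$$
z\ge J_{t+m}+u_{[t+m,T+m]}\ge z-\Lambda_t+u_{[T+1,T+m]}-X_{[t,t+m-1]}.
$$
The definition of $A_t$ now gives $u_{[T+1,T+m]}\le-(5B+1)b$. Hence
$$
u_{[T+1,s+L]}\le R_s-(5B+1)b. \tag{19}
$$

Let
$$
V:=\max_{s\le k\le T}\bigl(-X_{[k,T-1]}\bigr),\qquad V':=\max_{T\le k\le s+L}\bigl(-X_{[k,s+L-1]}\bigr).
$$
Both are independent of $\mathcal F_s$. Lemma 1(c) at time $t$ gives $W_T\le z+\rho_s+V\le(B+1)b+V$. Applying (2) on the interval $[T,s+L]$ and using (19), we get
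$$
W_{s+L}\le\max\bigl\{W_T+u_{[T+1,s+L]},\;R_s\bigr\}+V'\le R_s+(V-4Bb)^++V'. \tag{20}
$$
By (3) and the inequality $(v-w)^+\le v^2/(4w)$ for $w>0$,
$$
\mathbb E(V-4Bb)^+\le\frac{4b^2}{16Bb}=\frac b{4B},\qquad \mathbb E[V']\le2\sigma\sqrt{4m}\le4\sqrt\kappa\,b\le\frac b{4B}.
$$
Applying $\mathbb E_s$ to (20) yields $z\le R_s+b/(2B)\le R_s+z/2$. This proves (18).

Now suppose that $A_t\cap G_t$ occurs and that $t+2m\le s<t+4m$. Then $\rho_s\le b/2+b/(4B)\le b$, so $R_s\ge z/2=2x$.

(a) Let $j=s+L$, and choose $k\in(T,j]$ with $u_{[k,j]}=R_s$. By (1) and the definition of $G_t$,
$$
J_{j+1}\ge u_{[k,j]}-X_{[k,j]}\ge2x-\frac b{4B}\ge x .
$$

(b) Let $j=T+3m$, and suppose that $q_{[T+2m,j]}<x$. For $k\ge T+2m$ we then have $u_{[k,j]}<x$. For $T<k<T+2m$ we have
$$
u_{[k,j]}\le R_{t+2m-1}+x-m\mu\le z+x-m\mu<x .
$$
This contradicts $R_{t+3m}\ge2x$. ∎

### H. Proof of Lemma 8

(a) Take $\beta:=\frac12\mathbb P(Z(1)\ge2B)$ and apply the central limit theorem.

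(b) We have $\mathbb P(G_t^c)\le2\,\mathbb P\bigl(\max_{k\le4m}|S_k|\ge b/(8B)\bigr)$. By Donsker's theorem and the reflection principle,
$$
\limsup_{L\to\infty}\mathbb P(G_t^c)\le2\,\mathbb P\Bigl(\max_{0\le s\le4\kappa}|Z(s)|\ge\frac1{8B}\Bigr)\le4\exp\Bigl(-\frac1{512B^2\kappa}\Bigr).
$$
The right side is $o(\kappa)$ as $\kappa\downarrow0$. Fix $\kappa\le1/(256B^2)$ so small that it is less than $\beta\kappa/20$.

(c) Since $\Lambda_t$ is $\mathcal F_t$-measurable, $\mathbb P(A_t)=\alpha_L\,\mathbb P(\Lambda_t\le Bb)$, where
$$
\alpha_L:=\mathbb P\Bigl(S_m\le-(6B+1)b,\ \ \max_{0\le k\le2m}S_k-S_{2m}\le\frac b2\Bigr).
$$
By Donsker's theorem,
$$
\liminf_{L\to\infty}\alpha_L\ge2\alpha:=\mathbb P\Bigl(Z(\kappa)<-(6B+1),\ \ \max_{0\le s\le2\kappa}Z(s)-Z(2\kappa)<\frac12\Bigr).
$$
This event is a non-empty open set of continuous paths starting at zero, so $\alpha>0$. Hence $\alpha_L\ge\alpha$ for large $L$.

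The intervals $[t,t+L-1]$, $t\in\mathcal T$, partition $\mathbb N_0$. By Markov's inequality, Lemma 2 and (7),
$$
\limsup_{N\to\infty}\frac LN\sum_{t\in\mathcal T,\,t<N}\mathbb P(\Lambda_t>Bb)\le\frac{L\lambda}{Bb}\le\frac{b}{2Bz}\le\frac12 .
$$
This proves (c). ∎
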